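# On the Best Weight Function for Modal Local Smoothing at Edges

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much the modal local constant estimator can gain from its weight function when the regression function has edges. The regression function is piecewise Lipschitz on $[0,1]^d$ with a smooth edge, the design and the window are uniform, and the error density is known and proportional to $\exp(-|t|^\gamma)$ with $1/2<\gamma\le 2$. The weight function may change with the sample size $n$, subject to a fourth moment condition and a condition excluding oscillation on scales finer than the estimation error. The best worst-case mean integrated squared error has exact order $n^{-4/(2d+2\gamma+3)}$ if $\gamma<\min(2,d+1/2)$, and has the least squares order $n^{-1/(d+1)}$ otherwise. Thus no such weight function improves the rate under normal errors. Under Laplace errors the normal weight function is rate optimal and beats the local median by a power of $n$. For standard normal errors and $d\le3$, we also show that the best rate among all functions of the unordered responses in the window is $n^{-3/(2d+3)}$.

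**Keywords and Phrases:** Modal Regression, M-Smoother, Edge Preservation, Weight Function, Deconvolution, Rate of Convergence.

**AMS Classification:** 62G08; 62G20; 62G35.

## 1 Introduction

Suppose that the function $m$ in the regression model

$$Y=m(X)+\varepsilon \tag{1.1}$$

is to be recovered from $n$ independent observations. Yao, Lindsay and Li (2012) (YLL) replace the local least squares criterion by a local sum of normal densities of the residuals. Song, Wang and Yao (2009) (SWY) allow a general weight function $W$. They ask which $W$ gives the smallest mean squared error, and leave open whether any $W$ can beat local least squares when the errors are normal.

For smooth $m$ and errors with finite Fisher information, only a constant factor is at stake. The information inequality limits that factor, and Young, Shah and Samworth (2026) attain the limit without knowing the error law.

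Modal smoothers are also used for a different reason, which is their reputation for preserving edges; see Chu, Glad, Godtliebsen and Marron (1998), van de Weijer and van den Boomgaard (2001), and Hillebrand and Müller (2007). Here the rate of convergence is at stake. In dimension $d$, one edge slows local averaging from $n^{-2/(d+2)}$ to $n^{-1/(d+1)}$.

The closest earlier work is that of Arias-Castro and Donoho (2009). For lattice designs with $d=1,2$ and a fixed noise level, they proved that the running median has the same rate as the running mean. They also showed that two median passes at different scales do better. Maleki, Narayan and Baraniuk (2012) and Arias-Castro, Salmon and Willett (2012) studied neighborhood filters and nonlocal means. These papers analyze particular filters. To our knowledge, the best rate obtainable by choosing the weight function has not been found.

We find this rate for the local constant fit with a uniform design and window, over weight functions satisfying the regularity condition (w) of Section 3. If the known error density has exactly $\alpha$ derivatives in quadratic mean, $1<\alpha<d+1$, in the sense of conditions (g1)–(g3), the rate is

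$$\rho_n=n^{-2/(d+1+\alpha)}. \tag{1.2}$$

With $d+1$ or more derivatives the rate is that of local averaging. The normal law is of this kind, so the answer to the question of SWY is negative even at edges, as far as rates are concerned. For Laplace errors on the line, YLL's estimator attains $n^{-4/7}$, while the local median, which is the local likelihood estimator, cannot improve on $n^{-1/2}$.

Section 2 describes the estimator and the model. Section 3 gives the lower and upper bounds. Section 4 selects the weight function for exponential power errors and shows what a more general filter can achieve under normal errors. Section 5 contains the proofs.

## 2 Modal Local Constant Smoothing and Edges

Let $X_1,\dots,X_n$ be independent and uniform on $[0,1]^d$. The errors are independent of each other and of the design, with density $g$. The modal local constant estimator $\hat m(x)$ is the smallest maximizer of

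$$\sum_{i=1}^n K\Big(\frac{X_i-x}{h_1}\Big)W_n(Y_i-\theta),\qquad \theta\in[-2,2]. \tag{2.1}$$

SWY take $W_n(t)=W(t/h_2)$. We let the shape of $W_n$ vary with $n$ as well. Our results concern this global maximizer. They do not cover fits of higher degree, or the rule of Chu et al. (1998), which selects a local maximizer near the central response.

For smooth $m$, the variance factor of SWY is $E\psi(\varepsilon)^2/[E\psi'(\varepsilon)]^2$ with $\psi=W_n'$. If $\varepsilon\sim N(0,\sigma^2)$, Stein's identity $\sigma^2E\psi'(\varepsilon)=E\varepsilon\psi(\varepsilon)$ and the Cauchy–Schwarz inequality show that this factor is at least $\sigma^2$. So their question, in its literal form, has a negative answer for a classical reason. We therefore turn to the following class $\mathcal M$ of functions with an edge.

**(m)** $m=m_01_{\Omega^c}+m_11_\Omega$, where $m_0,m_1$ are 1-Lipschitz and bounded by 1 in absolute value. The set $\Omega\subset[1/4,3/4]^d$ is closed. Each point of $\partial\Omega$ lies on the boundary of two open balls of radius $1/8$, one inside $\Omega$ and one outside.

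The risk is

$$R_n=\sup_{m\in\mathcal M}E\int_{[0,1]^d}[\hat m(x)-m(x)]^2dx .$$

With the uniform kernel and $W_n(t)=-t^2/2$, the estimator is a truncated local average. Its pointwise risk is $O(h_1^2+1/(nh_1^d))$ outside a band of volume $O(h_1)$ around the edge. Hence $h_1=n^{-1/(d+1)}$ gives $R_n=O(n^{-1/(d+1)})$.

The following informal calculation explains (1.2). To reduce the bias in the band to $b$, the expected criterion must separate two levels that are $b$ apart. This requires partly undoing the convolution with $g$, which multiplies the variance by $b^{2-2\alpha}$ everywhere. The risk then behaves like

$$h_1^2+h_1b^2+\frac{b^{2-2\alpha}}{nh_1^d},\qquad b\le 1,$$

and a small $b$ is profitable exactly when $\alpha<d+1$.

## 3 General Weight Functions and Main Results

We assume the following throughout.

**(k)** $K\ge0$ is bounded, vanishes outside $[-1,1]^d$, satisfies $K(-u)=K(u)$, and is bounded away from zero near the origin. The uniform kernel is the indicator of $[-1,1]^d$.

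**(h1)** $h_1$ is nonrandom, and $0<h_1\le1/8$ for large $n$.

Write $\|f\|_g^2=\int f^2g$, and let $g^*$ denote the Fourier transform of $g$. The lower bound uses (g1) and (g2) below, and the upper bound uses (g3).

**(g1)** $g$ is positive and absolutely continuous, and $\sup_{|t|\le1}E[g(\varepsilon-t)/g(\varepsilon)]^j<\infty$ for every $j\ge1$.

**(g2)** There is a constant $C$ such that, for every $r\in(0,1]$, some $p_0,\dots,p_d\in L^2(g)$ satisfy

$$\sup_{|t|\le r}\Big\|\frac{g'(\cdot+t)}{g}-\sum_{j=0}^dp_jt^j\Big\|_g\le Cr^{\alpha-1}.$$

**(g3)** $g$ is bounded and symmetric, and $|g^*(\xi)|\ge c(1+|\xi|)^{-\alpha-1/2}$ for some $c>0$ and all $\xi$.

Condition (g2) says that $g$ has at least $\alpha$ derivatives in quadratic mean. Condition (g3), which is familiar from deconvolution (Fan, 1991), says that it has no more.

The condition on the weight functions refers to a scale $r_n$.

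**(w)** $W_n$ is an indefinite integral of a right-continuous function $\psi_n$ of locally bounded variation, and $v_n^2=E\psi_n(\varepsilon)^2\in(0,\infty)$. If $V_n(y)$ is the total variation of $\psi_n$ on $[y-r_n,y+r_n]$, then

$$E\psi_n(\varepsilon)^4=O(nh_1^d\,v_n^4),\qquad EV_n(\varepsilon)^2=o(v_n^2).$$

The first requirement keeps very rare observations from determining the variance. The second excludes oscillation on scales below $r_n$, which will be the root of the target risk. No symmetry, boundedness, unimodality or concavity is required.

For the error laws of Section 4 and $r_n\to0$, the quadratic, absolute value and Huber functions satisfy (w) for every $h_2$, provided $nh_1^d\ge1$. The normal and bisquare functions satisfy it if $h_2/r_n\to\infty$ and $nh_1^d\min(1,h_2)\ge1$.

**Theorem 3.1.** *Assume (g1) and (g2) with $1<\alpha\le d+1$, and let $W_n$ satisfy (w) with $r_n=\sqrt{\rho_n}$. Then*

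$$\liminf_{n\to\infty}R_n/\rho_n>0$$

*in each of the following cases:*

*(a) $K$ is uniform;*

*(b) $\alpha=d+1$ and $h_1=O(n^{-c})$ for some $c>0$.*

For $\alpha=d+1$ we have $\rho_n=n^{-1/(d+1)}$. Every normal law satisfies (g1) and (g2) with this $\alpha$.

The matching weight function is a deconvolution kernel in the sense of Stefanski and Carroll (1990). It is chosen so that the expected criterion on a flat region is a slightly smoothed Laplace density. The cusp keeps the maximizer near the majority level, and the convexity on each side penalizes values between the two levels.

**Theorem 3.2.** *Assume (g3) with $\alpha>1$. Let $h_1=n^{-1/(d+1+\alpha)}$ and $h_2=\sqrt{h_1}$, and define $W_n$ by*

$$W_n^*(\xi)=\frac{\exp(-h_2^2\xi^2/2)}{(1+\xi^2)\,g^*(\xi)}. \tag{3.1}$$

*Then $R_n=O(\rho_n)$. If (g1) and (g2) also hold with the same $\alpha$, then $W_n$ satisfies (w) with $r_n=\sqrt{\rho_n}$.*

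The two bounds match without logarithmic factors. Since $\alpha>1$, the rate $\rho_n$ is always slower than the rate $n^{-2/(d+2)}$ available when there is no edge.

## 4 Bandwidth and Weight Function Selection

In this section $K$ is uniform.

### 4.1 Exponential Power Errors

**Theorem 4.1.** *Let $g(t)\propto\exp(-|t|^\gamma)$ with $1/2<\gamma\le2$, and put*

$$\rho_n=\begin{cases}n^{-4/(2d+2\gamma+3)}&\text{if }\gamma<\min(2,d+1/2),\\ n^{-1/(d+1)}&\text{otherwise.}\end{cases}$$

*Every sequence $(h_1,W_n)$ satisfying (w) with $r_n=\sqrt{\rho_n}$ has $\liminf R_n/\rho_n>0$, and some such sequence has $R_n=O(\rho_n)$.*

For curves, the gain disappears at $\gamma=3/2$. For $d\ge2$, the normal law is the only member of this family that allows no gain in rate.

For the Laplace density $g(t)=e^{-|t|}/2$, formula (3.1) gives the normal density with standard deviation $h_2$. YLL's weight function is therefore rate optimal under (w), with

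$$h_1=n^{-2/(2d+5)},\qquad h_2=n^{-1/(2d+5)},\qquad R_n\asymp n^{-4/(2d+5)}.$$

The next theorem shows that regular convex losses, including those of the median and of Huber's estimator, cannot achieve this gain.

**Theorem 4.2.** *Let $g(t)=e^{-|t|}/2$. If the $W_n$ are concave and satisfy (w) with $r_n=n^{-1/(2d+2)}$, then $\liminf n^{1/(d+1)}R_n>0$.*

### 4.2 Normal Errors

Call $\hat m$ a *window filter* if $\hat m(x)$ is a measurable function, not depending on $x$, of the unordered responses with $X_i\in x+[-h_1,h_1]^d$. This class contains (2.1) for every $W_n$ for which it is defined. It also contains the versions in which $W_n$ is chosen from the responses in the window.

**Theorem 4.3.** *Let $\varepsilon\sim N(0,1)$ and $d\le3$. The infimum of $R_n$ over all bandwidths and window filters has exact order $n^{-3/(2d+3)}$.*

An optimal filter corrects the local mean by the method of moments for a two-component mixture; compare Wu and Yang (2020). Take $h_1=n^{-2/(2d+3)}$ and $N=nh_1^d$. Let $\hat k_1$, $1+\hat k_2$ and $\hat k_3$ be the mean, variance and third central moment of the responses in the window. The filter is

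$$\hat k_1-\operatorname{sign}(\hat k_3)\,f\big(\hat k_2^{1/2},|\hat k_3|^{1/3}\big)\,1\{\hat k_2>N^{-1/3}\},\qquad f(y,z)=\frac{2y^4}{z^3+\sqrt{z^6+4y^6}}. \tag{4.1}$$

It is truncated to $[-2,2]$ and set to zero on empty windows.

So under normal errors the responses in the window contain enough information to beat local averaging, but a regular criterion of the form (2.1) cannot extract it. If (w) is dropped, Theorem 4.3 is the only lower bound we have for normal errors. We do not know whether an irregular $W_n$ can give a polynomial gain.

The table lists the best exponent $e$ in $R_n\asymp n^{-e}$.

| Errors | Estimators | $d=1$ | $d=2$ |
|---|---|---|---|
| Laplace | concave $W_n$ satisfying (w) | 1/2 | 1/3 |
| Laplace | all $W_n$ satisfying (w) | 4/7 | 4/9 |
| Normal | all $W_n$ satisfying (w) | 1/2 | 1/3 |
| Normal | all window filters | 3/5 | 3/7 |

## 5 Proofs of the Main Results

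We drop the subscript $n$ and take $n$ large. Positive constants $c,C$ do not depend on $n$, $x$ or $m$. Put $h=h_1$, $N=nh^d$, $K_i=K((X_i-x)/h)$ and $p=EK_1\asymp h^d$. The normalized criterion is

$$S(\theta)=\frac1{np}\sum_{i=1}^nK_iW(Y_i-\theta).$$

Let $u=u(x)$ be the distance from $x$ to $\partial\Omega$, and define

$$q=p^{-1}E\big[K_11\{1_\Omega(X_1)\ne1_\Omega(x)\}\big],\qquad \delta=1-2q.$$

Finally, let $Q=[1/8,7/8]^d$, and let $\Omega_0$ be the closed ball of radius $1/4$ at the center of the cube.

**Lemma 5.1.** *(a) For small $h$, we have $q=0$ if $u>\sqrt d\,h$, and $\delta\ge cu/h$ if $32dh^2\le u\le\sqrt d\,h$. Also $\int F(u(x))dx\le C\int_0^\infty F(t)dt$ for every nonincreasing $F\ge0$.*

*(b) If $\Omega=\Omega_0$, then $q\ge c$ on a set $A\subset Q\setminus\Omega_0$ of volume at least $ch$.*

*Proof.* If $u>\sqrt d\,h$, the window misses the edge. Otherwise let $\nu$ be the unit vector from $x$ toward its nearest boundary point. The ball in (m) on the side of $x$ contains every point $y$ of the window with $(y-x)\cdot\nu<u-16dh^2$. By symmetry of $K$, the half-space $(y-x)\cdot\nu<0$ has weight $1/2$. The adjoining slab of width $u/2$ has weight at least $cu/h$. This proves the bound on $\delta$.

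By the two-ball condition, $\partial\Omega$ is covered by a bounded number of uniformly Lipschitz graphs. So $\{u\le t\}$ has volume at most $Ct$, which gives the integral bound.

For (b), take the points outside $\Omega_0$ within distance $c'h$ of it, where $c'\le1$ and $K$ is bounded below on the ball of radius $2c'$. □

**Lemma 5.2.** *Every window filter has $R\ge ch^2$.*

*Proof.* Let $m(x)$ be the distance from the first coordinate of $x$ to $2h\mathbb Z$. For $x\in Q$ the window covers exactly one period, so the law of $\hat m(x)$ does not depend on $x$. Hence $R\ge\inf_t\int_Q(t-m(x))^2dx\ge ch^2$. □

**Proof of Theorem 3.1.** Suppose that $R/\rho\to0$ along a subsequence. Choose $s$ with $R=o(s^2)$ and $s^2=o(\rho)$. In case (a), Lemma 5.2 gives $h\le Cs$. So in both cases $h\le n^{-4\eta}$ for some $\eta>0$.

For $|\theta|\le1$ put

$$\Psi(\theta)=E\psi(\varepsilon-\theta),\qquad \Phi(\theta)=E[W(\varepsilon-\theta)-W(\varepsilon)]=-\int_0^\theta\Psi(t)\,dt .$$

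By Fubini's theorem, $\Psi$ is an indefinite integral of $\Psi'(t):=\int\psi(y)g'(y+t)dy$. We write $\Phi''=-\Psi'$. Condition (g2) and the Cauchy–Schwarz inequality give

$$\sup_{|t|\le1}|\Phi''(t)|\le Cv,\qquad \inf_{\deg P\le d}\ \sup_{|t|\le r}|\Phi''(t)-P(t)|\le Cvr^{\alpha-1}\quad(0<r\le1). \tag{5.1}$$

By (g1) and Hölder's inequality, $E\psi(\varepsilon+t)^2\le C_\tau(E|\psi(\varepsilon)|^{2+\tau})^{2/(2+\tau)}$ for $|t|\le1$ and every $\tau>0$. Take $\tau$ small and interpolate between the second and fourth moments in (w). This gives

$$\sup_{|t|\le1}E\psi(\varepsilon+t)^2\le Cv^2n^{2\eta}. \tag{5.2}$$

Let $U(\theta)=(np)^{-1}\sum_iK_i\psi(Y_i-\theta)$, so that $S(\theta)-S(0)=-\int_0^\theta U$.

*Step 1: accuracy on a flat region forces curvature.* Take $m\equiv0$, and choose $x\in Q$ with $E\hat m(x)^2\le CR$. With probability tending to one, $|\hat m(x)|<s$. On that event $S$ is not strictly monotone on $[-s,s]$, so $U$ takes both a nonnegative and a nonpositive value there. With $\kappa=\sup_{|t|\le s}|\Phi''(t)|$, it follows that

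$$|U(0)|\le\sup_{|\theta|\le s}|U(\theta)-U(0)|\le s\kappa+\sup_{|\theta|\le s}|U(\theta)-U(0)-\Psi(\theta)+\Psi(0)|. \tag{5.3}$$

For $|\theta|\le s$, the increment $\psi(y-\theta)-\psi(y)$ is a difference of two functions that are monotone in $\theta$ and bounded by $V(y)$ in absolute value. A pointwise ordered family of functions is VC-subgraph of index at most 2, and it remains ordered after multiplication by $K$. For such a family, the expected supremum of the empirical process is at most a constant times the $L^2$ norm of the envelope (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). The last term in (5.3) therefore has mean at most $C(EV(\varepsilon)^2/N)^{1/2}=o(v/\sqrt N)$.

On the other hand, $EU(0)^2\ge cv^2/N$, and by (w),

$$EU(0)^4\le C[EU(0)^2]^2+CN^{-3}E\psi(\varepsilon)^4\le C[EU(0)^2]^2.$$

The Paley–Zygmund inequality gives $P(|U(0)|\ge cv/\sqrt N)\ge c$. Comparing with (5.3), we obtain

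$$\kappa\ge\frac{cv}{s\sqrt N}. \tag{5.4}$$

Together with (5.1), this implies $Ns^2\ge c$.

Set $b=s/\sqrt h$. We shall prove that

$$Ns^2b^{2\alpha-2}\ge c. \tag{5.5}$$

This is immediate if $b$ is bounded away from zero. Passing to a further subsequence, we may therefore assume that $b\to0$.

*Step 2: accuracy near edges limits the growth of $\Phi$.* Take $m=a1_{\Omega_0}$ with $|a|\le1/2$. By Lemma 5.1(b), some $x\in A$ has $E\hat m(x)^2\le CR/h=o(b^2)$, uniformly in $a$. At this $x$,

$$E[S(\theta)-S(0)]=G(\theta)-G(0),\qquad G(\theta)=(1-q)\Phi(\theta)+q\Phi(\theta-a).$$

On $[-3b,3b]$, the deviation of $S(\theta)-S(0)$ from its mean is at most $\int_{-3b}^{3b}|U-EU|$. By (5.2), this integral has expectation at most $C\zeta$, where

$$\zeta=bvn^\eta/\sqrt N .$$

So with positive probability the deviation is at most $C\zeta$ and $|\hat m(x)|\le b$. This yields the deterministic inequality

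$$\max_{|\theta|\le3b}G(\theta)\le\max_{|\theta|\le b}G(\theta)+C\zeta. \tag{5.6}$$

Let $D=\max_{|\theta|\le3b}|\Phi(\theta)|$ and $M(t)=\max_{|\theta-t|\le b}\Phi(\theta)$. Since $q\ge c$, inequality (5.6) with $a=-t$ gives

$$M(t')\le M(t)+C(D+\zeta)\qquad\text{for }|t|\le1/2,\ |t'-t|\le2b.$$

Also $|M(0)|\le D$. Iterating in both directions, for each fixed $L\ge2(d+2)$ and large $n$,

$$|M(t)|\le CL(D+\zeta)\qquad\text{for }|t|\le Lb. \tag{5.7}$$

Here and in the next step, $C$ does not depend on $L$ until $L$ is fixed.

*Step 3: limited growth and smoothness limit the curvature.* This is an interpolation argument of Landau–Kolmogorov type. Apply (5.1) with $r=(L+1)b$ and integrate twice. We obtain a polynomial $P(\theta)=\sum_{j=1}^{d+2}c_j\theta^j$ such that

$$|\Phi-P|+b^2|\Phi''-P''|\le e:=C_Lvb^{\alpha+1}\qquad\text{on }[-r,r].$$

Choose $d+3$ equally spaced points from $-Lb$ to $Lb$. By (5.7), within distance $b$ of each there is a point at which $|P|\le CL(D+\zeta)+e$. These new points are at least $Lb/(d+2)$ apart. Lagrange interpolation gives $|c_j|(Lb)^j\le C[L(D+\zeta)+e]$, and so

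$$|c_j|b^j\le C\Delta\quad(j\ge2),\qquad \Delta=(D+\zeta)/L+e.$$

Thus $|\Phi(\theta)-c_1\theta|\le C\Delta$ on $[-3b,3b]$.

When $a=0$ we have $G=\Phi$, and (5.6) gives $3b|c_1|\le b|c_1|+C(\Delta+\zeta)$. Consequently

$$D\le C(\Delta+\zeta)\le CD/L+C(\zeta+e).$$

Fix $L$ so large that $C/L\le1/2$. Then $D$ and $\Delta$ are at most $C(\zeta+e)$. Since $s\le b$,

$$b^2\kappa\le C(\zeta+e). \tag{5.8}$$

Combining (5.4) and (5.8) gives $1\le Cn^\eta\sqrt h+Cs\sqrt N\,b^{\alpha-1}$. The first term tends to zero, which proves (5.5).

Finally, (5.5) reads $nh^{d+1-\alpha}s^{2\alpha}\ge c$. Either $h\le Cs$ or $\alpha=d+1$, so $ns^{d+1+\alpha}\ge c$. This contradicts $s^2=o(\rho)$. □

**Proof of Theorem 3.2.** Write $b=h_2$, so that $h=b^2=b^{1-\alpha}/\sqrt N$ and $Nb\ge1$. Multiplying $W$ by 2 does not change the estimator. After doing so,

$$\Phi(\theta):=EW(\varepsilon-\theta)=Ee^{-|\theta-bT|},\qquad T\sim N(0,1).$$

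This function is even, $|\Phi^{(j)}|\le Cb^{1-j}$ for $j=1,2,3$, and $\Phi''=\Phi-2\phi_b$, where $\phi_b$ is the density of $bT$. With $\lambda=e^{b^2/2}$ and $\theta>0$,

$$-\Phi'(\theta)=\lambda e^{-\theta}-E\big[2\cosh(bT-\theta)1\{bT>\theta\}\big].$$

For $0<\theta\le3$ it follows that

$$\lambda e^{-\theta}-C(b/\theta)^4\le-\Phi'(\theta)\le\lambda e^{-\theta},\qquad -\Phi'(\theta)\ge c\min(\theta/b,1). \tag{5.9}$$

The last inequality follows from the first when $\theta/b$ is large, and from the formula for $\Phi''$ when $\theta/b$ is bounded.

Fix $x$ and put $\hat\theta=\hat m(x)-m(x)$. It maximizes $S(m(x)+\theta)$ over an interval that contains $[-1,1]$ and is contained in $[-3,3]$. Let $m(x)+a$ be the value at $x$ of the other branch of $m$. By symmetry we may assume $0\le a\le2$. Define

$$G(\theta)=(1-q)\Phi(\theta)+q\Phi(\theta-a),\qquad Z(\theta)=S(m(x)+\theta)-G(\theta).$$

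*Step 1: the remainder $Z$.* By (g3), Plancherel's identity and Fourier inversion,

$$\|W^{(j)}\|_2\le Cb^{1-\alpha-j},\qquad\|W^{(j)}\|_\infty\le Cb^{1/2-\alpha-j},\qquad j=0,1,2. \tag{5.10}$$

Since $g$ is bounded and $Nb\ge1$, the fourth central moment of $Z^{(j)}(\theta)$ is at most $C(hb^{-j})^4$. Each branch of $m$ varies by $O(h)$ in the window, so $|EZ^{(j)}(\theta)|\le Chb^{-j}$. On an interval $I$ of length $b$, use the inequality $\sup_I|F|\le b^{-1}\int_I|F|+\int_I|F'|$. It gives

$$E\sup_I|Z|^4\le Ch^4,\qquad E\sup_I|Z'|^4\le C(h/b)^4.$$

Let $G^*=\max_{|\theta|\le1}G(\theta)$. If $J$ is contained in an interval of length $b$ and $G^*-G\ge\Delta>0$ on $J$, Markov's inequality yields

$$P(\hat\theta\in J)\le C(h/\Delta)^4. \tag{5.11}$$

Now suppose that $|\theta-\theta_0|\ge b$ and $G^*-G(\theta)\ge\ell|\theta-\theta_0|$ on a set $J$. Summing (5.11) over consecutive intervals gives

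$$E(\hat\theta-\theta_0)^21\{\hat\theta\in J\}\le C\sum_{j\ge1}(jb)^2\Big(\frac h{\ell jb}\Big)^4\le Ch\,(b/\ell)^4. \tag{5.12}$$

*Step 2: away from the edge.* Suppose $q=0$. By (5.9), $G(0)-G(\theta)\ge c\min(\theta^2/b,|\theta|)$. If $|\hat\theta|\le b$, then $|\hat\theta|\le Cb\sup_{[-b,b]}|Z'|$. For $|\hat\theta|>b$, apply (5.12) with $\ell=c$. Together these give $E\hat\theta^2\le Ch^2$.

*Step 3: near the edge.* Suppose $32dh^2\le u\le\sqrt d\,h$, so that $\delta\ge ch$. We claim that

$$E\hat\theta^2\le Ch\delta^{-1/2}+C(h/\delta)^{3/2}. \tag{5.13}$$

Put $t_0=C_1b(\delta+a)^{-1/4}$ with a large constant $C_1$. Then $b\le t_0\le1/9$ and $t_0^2\le Ch\delta^{-1/2}$. By (5.9), $G'\ge c$ on $[-3,-t_0]$.

If $a\le8t_0$, then also $G'\le-c$ on $[9t_0,3]$. Hence $G^*-G(\theta)\ge c|\theta|$ for $18t_0\le|\theta|\le3$, and (5.12) gives $E\hat\theta^2\le Ct_0^2$.

Now let $a>8t_0$. For $t_0\le\theta\le a/2$, (5.9) gives

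$$-G'(\theta)\ge\lambda\big[(1-q)(e^{-\theta}-e^{\theta-a})+\delta e^{\theta-a}\big]-C(b/t_0)^4\ge c(\delta+a-2\theta)-CC_1^{-4}(\delta+a).$$

Integrate from $t_0$ to $\theta$, use $a-\theta-t_0\ge3a/8$, and take $C_1$ large. Together with the bound on $G'$ for negative $\theta$, this gives

$$G^*-G(\theta)\ge c(\delta+a)|\theta|\qquad\text{for }-3\le\theta\le a/2,\ |\theta|\ge2t_0. \tag{5.14}$$

For $\theta>a/2$ we use the reflection identity

$$G(a-\theta)-G(\theta)=\delta[\Phi(a-\theta)-\Phi(\theta)]\ge0.$$

If $|\theta-a|\le a/4$, this quantity is at least $\delta[\Phi(a/4)-\Phi(3a/4)]\ge c\delta a$. Applying (5.14) at $a-\theta$ when $|\theta-a|\ge2t_0$, we obtain

$$G^*-G(\theta)\ge ca\big[\delta+|\theta-a|\,1\{|\theta-a|\ge2t_0\}\big]\qquad\text{for }a/2<\theta\le3. \tag{5.15}$$

Since $a\ge b$, we can apply (5.12) with $\ell=cb$ to both (5.14) and (5.15). This gives

$$E\hat\theta^2\le Ct_0^2+2a^2P(\hat\theta>a/2).$$

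By (5.11) and (5.15),

$$P(\hat\theta>a/2)\le C\frac{t_0}b\Big(\frac h{a\delta}\Big)^4+C\sum_{j\ge1}\Big(\frac h{a(\delta+jb)}\Big)^4\le Ca^{-1/4}\Big(\frac h{a\delta}\Big)^4+C\Big(\frac h{a\delta}\Big)^3.$$

Because $\min(1,y+z)\le y^{3/8}+z^{1/2}$ for $y,z\ge0$, and $a\le2$, it follows that $a^2P(\hat\theta>a/2)\le C(h/\delta)^{3/2}$. This proves (5.13).

*Step 4: integration.* The squared error never exceeds 9. By Steps 2 and 3 and Lemma 5.1(a),

$$R\le Ch^2+C\int_{32dh^2}^{\sqrt dh}\Big[h(h/t)^{1/2}+(h^2/t)^{3/2}\Big]dt\le Ch^2=C\rho .$$

It remains to check (w) under (g1) and (g2). By rescaling, the uniform distance on $[-b,b]$ from $\Phi''=\Phi-2\phi_b$ to the polynomials of degree at most $d$ is at least $c/b$. So (5.1) implies $v\ge cb^{-\alpha}$. Since $r_n=h$, the bounds (5.10) give

$$E\psi(\varepsilon)^4\le\|W'\|_\infty^2v^2\le Cv^4/b\le CNv^4,\qquad EV(\varepsilon)^2\le Ch^2\|W''\|_2^2\le Chv^2 .$$

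□

**Proof of Theorem 4.1.** For $|t|\le1$,

$$|\log g(y+t)-\log g(y)|\le C\big(1+|y|^{\max(\gamma-1,0)}\big),$$

which gives (g1). If $\gamma=2$, Taylor's formula in $t$ gives (g2) with $\alpha=d+1$. The same argument applies to every normal law.

Let $\gamma<2$. For $|y|\le2r$, set $p_j(y)=0$. This region contributes at most $C\int_0^{3r}y^{2\gamma-2}dy\le Cr^{2\gamma-1}$ to the squared norm in (g2). For $|y|>2r$, use the Taylor polynomial of degree $d$ of $t\mapsto g'(y+t)/g(y)$. This region contributes at most

$$Cr^{2d+2}\Big(1+\int_{2r}^\infty y^{2\gamma-2d-4}dy\Big)\le Cr^{2\gamma-1}.$$

Thus (g2) holds with $\alpha=\min(\gamma+1/2,d+1)$. Theorem 3.1(a) now gives the lower bound in all cases.

For $\gamma<2$, the transform $g^*$ is a positive multiple of a symmetric stable density of index $\gamma$. Such a density is continuous, positive, and asymptotic to a positive multiple of $|\xi|^{-1-\gamma}$ (Zolotarev, 1986). Hence (g3) holds with $\alpha=\gamma+1/2$, and Theorem 3.2 gives the upper bound when $\gamma<\min(2,d+1/2)$. In the remaining cases, use the local average of Section 2. □

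**Proof of Theorem 4.2.** Repeat the proof of Theorem 3.1 with $R=o(s^2)$ and $s^2=o(n^{-1/(d+1)})$. Since $\psi$ is nonincreasing, $-d\psi$ is a positive measure, and integration by parts gives

$$-\Phi''(t)=\int g(y+t)\,(-d\psi)(y).$$

For the Laplace density, $e^{-|t|}\le g(y+t)/g(y)\le e^{|t|}$. Therefore $|\Phi''(t)-\Phi''(0)|\le C\kappa|t|$ for $|t|\le1$, and Step 3 can be carried out with $e=C_L\kappa b^3$.

If $b\to0$ along a subsequence, (5.8) gives $\kappa\le C\zeta/b^2$. With (5.4) this implies $1\le Cn^\eta\sqrt h\to0$, which is impossible. Hence $b\ge c$, that is, $s^2\ge ch$. Step 1 gave $s^2\ge c/(nh^d)$. Therefore $s^{2(d+1)}\ge c/n$, a contradiction. □

**Proof of Theorem 4.3.** *Lower bound.* We use moment matching, as in the theory of finite mixtures (Heinrich and Kahn, 2018). Le Cam's two-point inequality, applied to two constant functions and the data in one window, gives $R\ge c\min(1,1/N)$. So we may assume $N\ge1$.

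Let $x\in A$, $|t|\le1/4$, and $a=c_0N^{-1/6}$ with $c_0\le1/8$. Compare the two functions

$$t+a1_{\Omega_0}\qquad\text{and}\qquad t+2q(x)a-a1_{\Omega_0}.$$

Their values at $x$ differ by $2q(x)a\ge ca$. Under either function, given their number, the responses in the window are independent draws from a mixture of two normal laws. The two mixing laws have the same mean and variance.

Center at the common mean, and let $\phi$ be the standard normal density. By Taylor's formula, the two mixture densities differ by at most $Ca^3(1+|y|^3)e^{|y|}\phi(y)$. Each is at least $ce^{-|y|}\phi(y)$. Their $\chi^2$ divergence is therefore at most $Ca^6$, and the Kullback–Leibler divergence for the whole window is at most $CNa^6$.

For small $c_0$, the two risks at $x$ thus sum to at least $ca^2$. Let $r(x;t,a)$ denote the risk at $x$ under $t+a1_{\Omega_0}$. Integrating over $t$ and changing variables in the second risk gives

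$$\int_{-1/2}^{1/2}\big[r(x;t,a)+r(x;t,-a)\big]dt\ge ca^2.$$

Integrating over $x\in A$ gives $R\ge chN^{-1/3}$. Since $d\le3$,

$$R^{1+2d/3}\ge c\,(1/N)^{1-d/3}\,(hN^{-1/3})^d=c/n .$$

*Upper bound.* For the filter (4.1), $h=N^{-2/3}$. The window contains at least $N/2$ points except with probability at most $e^{-cN}$, and the loss is bounded. We may therefore work on that event.

Let $m(x)+a$ be the value at $x$ of the other branch. The law with mass $1-q$ at $m(x)$ and mass $q$ at $m(x)+a$ has cumulants

$$k_1=m(x)+qa,\qquad k_2=q(1-q)a^2,\qquad k_3=q(1-q)\delta a^3 .$$

Let $\Lambda=\max_j|\hat k_j-k_j|$. Every fixed $L^r$ norm of $\Lambda$ is $O(N^{-1/2}+h)=O(N^{-1/2})$.

If $q=0$, the correction in (4.1) is applied only when $\Lambda>N^{-1/3}$. By the sixth moment bound, this has probability $O(1/N)$. The pointwise risk is then $O(1/N)$.

Now let $\delta>0$, and set $f(0,0)=0$. Since $k_3^2+4k_2^3=k_2^2a^2$, we have $f(k_2^{1/2},|k_3|^{1/3})=q|a|$, and so

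$$m(x)=k_1-\operatorname{sign}(k_3)\,f\big(k_2^{1/2},|k_3|^{1/3}\big).$$

On the closed positive quadrant, $f$ is homogeneous of degree one and smooth away from the origin, so it is Lipschitz. Also $f(y,z)\le y$. The thresholded value of $f$ in (4.1) therefore differs from $q|a|$ by at most $C(\Lambda^{1/2}+\Lambda^{1/3}+N^{-1/6})$.

The sign of $\hat k_3$ can differ from that of $k_3$ only if $|k_3|\le\Lambda$. In that case $(q|a|)^3\le2\Lambda/\delta$. Hence the pointwise risk is at most $CN^{-1/3}\delta^{-2/3}$. By Lemma 5.1(a),

$$R\le C\big(N^{-1}+h^2+hN^{-1/3}\big)\le C/N=Cn^{-3/(2d+3)}.$$

□
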